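# A SHORT WEAK CONVERGENCE PROOF FOR BREGMAN PROJECTION ALGORITHMS FOR THE CONSISTENT SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Zhao proved weak convergence of a Bregman projection algorithm for the consistent split feasibility problem in real Hilbert spaces. Their theorem assumes a $\sigma$-strongly convex kernel with sequentially weak-to-weak continuous gradient, and stepsizes that eventually stay in a compact subset of $(0,2\sigma/\|A\|^2)$. We give a short, self-contained proof under the same assumptions. It rests on one observation: a Bregman step makes at least as much progress towards each solution as a suitably scaled Euclidean gradient step. The convergence estimate then follows by expanding one square. The same estimate gives the convergence theorems for their self-adaptive and relaxed algorithms.

**Keywords.** Bregman projection; CQ algorithm; Fejér monotonicity; Split feasibility problem; Weak convergence.

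## 1. INTRODUCTION

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP), which goes back to Censor and Elfving [1], asks for an element of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$

Its basic method is Byrne's CQ algorithm [2],

$$x_{n+1}=P_C\big(x_n-\lambda_nA^*(I-P_Q)Ax_n\big). \tag{1.2}$$

López et al. [3] gave stepsizes for (1.2) that do not require $\|A\|$, and Yang [4] replaced $C$ and $Q$ by half-spaces containing them. Methods based on Bregman projections were developed by Schöpfer, Schuster and Louis [5] and by Lorenz, Schöpfer and Wenger [6].

Hao and Zhao [7] studied the iteration

$$x_{n+1}=\Pi_C^f(\nabla f)^{-1}\big(\nabla f(x_n)-\lambda_nA^*(I-P_Q)Ax_n\big), \tag{1.3}$$

where $f:H_1\to\mathbb R$ is $\sigma$-strongly convex and $\nabla f$ is sequentially weak-to-weak continuous. Their main result, [7, Theorem 3.1], gives weak convergence to a point of $\Gamma$ when $\Gamma\ne\emptyset$, $A\neq0$ and $0<\liminf\lambda_n\le\limsup\lambda_n<2\sigma/\|A\|^2$.

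The main work is to show that the Bregman distance $D_f(p,x_n)$ decreases sufficiently for $p\in\Gamma$. We know of two earlier ways to obtain such an estimate.

The first expands $D_f(p,x_{n+1})$ by the three-point identity. This produces a cross term containing $x_{n+1}-x_n$, which is split by Young's inequality and absorbed into $D_f(x_{n+1},x_n)$. It is the standard analysis of mirror descent [8, 9], and it yields

$$D_f(p,z)\le D_f(p,x)-\langle v,x-p\rangle+\frac{\|v\|^2}{2\sigma} \tag{1.4}$$

for $z=\Pi_C^f(\nabla f)^{-1}(\nabla f(x)-v)$ and $p\in C$. The proof in [7] is of this type, with an auxiliary parameter tuned to each stepsize rule. It is completed by citing the demiclosedness principle and an Opial-type lemma from [10]. Bùi and Combettes also use Young's inequality with a parameter to bring cocoercive operators into their general framework [11, Proposition 2.1 and Theorem 2.8].

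The second way passes to the conjugate $f^*$. It uses the Lipschitz continuity of $\nabla f^*$ and the descent lemma for the gradient step, and a separate Pythagorean inequality for projections; see [6] and the recent paper [12], both in finite dimensions.

Our proof uses a feature of Hilbert space that neither way exploits: the difference of the squared distances to two points is an affine function. It allows us to write the estimate so that *its right-hand side is the function that the algorithm minimizes* (Lemma 2.1). No cross term arises, so Young's inequality and the auxiliary parameter are not needed, and the increment $x_{n+1}-x_n$ never enters the proof of the main theorem. We also use no conjugate function, no nonexpansiveness property and no demiclosedness principle.

The contribution is this form of the estimate and its proof. The inequality itself is not claimed as new, since expanding its squares gives (1.4) with a remainder term. The minimizer inequality within its proof is the three-point property of Chen and Teboulle [13] and Tseng [14]. The Euclidean computation to which it leads is familiar from the CQ literature, for example [3]. The overall Fejér scheme is classical, and its last step (Lemma 2.2) is the asymptotic centre argument of Opial [15] and Edelstein [16], whose Bregman versions appear in [10, 11, 17]. All of these steps are proved below.

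Section 2 contains the two lemmas, and Section 3 proves the main theorem. Sections 4 and 5 derive the other three convergence theorems of [7]. Algorithms and theorems are numbered as in that paper.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space and $K\subseteq H$ a nonempty closed convex set. We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of weak limits of subsequences of $\{x_n\}$.

We use the following textbook facts. Closed convex sets are weakly closed, so lower semicontinuous convex functions are weakly lower semicontinuous. A bounded sequence has a weak cluster point, and it converges weakly if it has only one. The metric projection satisfies $\langle v-P_Kv,y-P_Kv\rangle\le0$ for $v\in H$ and $y\in K$, that is,

$$\langle v-P_Kv,\,v-y\rangle\ge\|v-P_Kv\|^2. \tag{2.1}$$

Throughout this section, $f:H\to\mathbb R$ is differentiable (the Gâteaux sense suffices) and $\sigma$-strongly convex with $\sigma>0$. The latter means that its Bregman distance satisfies

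$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac\sigma2\|y-x\|^2,\qquad x,y\in H. \tag{2.2}$$

Adding a continuous affine function to $f$ does not change $D_f$.

The Bregman projection $\Pi_K^f(x)$ is the minimizer of $D_f(\cdot,x)$ over $K$. For each $u\in H$, the function $f-\langle u,\cdot\rangle$ is lower semicontinuous, strictly convex and coercive, so it has exactly one minimizer over $K$, and exactly one over $H$. Hence $\Pi_K^f$ and $(\nabla f)^{-1}$ are well defined, and by definition

$$\Pi_K^f(\nabla f)^{-1}(u)=\operatorname*{arg\,min}_{y\in K}\,\{f(y)-\langle u,y\rangle\}. \tag{2.3}$$

The first lemma compares an arbitrary Euclidean move from $x$ to $w$ with its Bregman counterpart from $x$ to $z$.

**Lemma 2.1.** *Let $x,w\in H$ and $z=\Pi_K^f(\nabla f)^{-1}\big(\nabla f(x)+\sigma(w-x)\big)$. Then, for every $p\in K$,*

$$D_f(p,z)+\frac\sigma2\|z-w\|^2\le D_f(p,x)-\frac\sigma2\|p-x\|^2+\frac\sigma2\|p-w\|^2. \tag{2.4}$$

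*Proof.* Regard the right-hand side as a function $\varphi(p)$ on $H$. The terms $\|p\|^2$ cancel, so

$$\varphi=f-\langle\nabla f(x)+\sigma(w-x),\cdot\,\rangle+\text{constant}.$$

Thus $D_\varphi=D_f$, and $z$ minimizes $\varphi$ over $K$ by (2.3). For $p\in K$, the derivative of $\varphi$ at $z$ in the direction $p-z$ is therefore nonnegative, and

$$D_f(p,z)=\varphi(p)-\varphi(z)-\langle\nabla\varphi(z),p-z\rangle\le\varphi(p)-\varphi(z).$$

Finally, $\varphi(z)\ge\frac\sigma2\|z-w\|^2$ by (2.2). □

**Lemma 2.2.** *Suppose also that $\nabla f$ is sequentially weak-to-weak continuous. Let $S\subseteq H$ be nonempty. If $\omega_w(x_n)\subseteq S$ and a finite limit $\delta(p)=\lim_nD_f(p,x_n)$ exists for every $p\in S$, then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded by (2.2). If $x_{n_k}\rightharpoonup z$, then $z\in S$ and, for every $p\in S\setminus\{z\}$,

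$$\delta(p)-\delta(z)=\lim_{k\to\infty}\big(f(p)-f(z)-\langle\nabla f(x_{n_k}),p-z\rangle\big)=D_f(p,z)>0.$$

So every weak cluster point is a strict global minimizer of $\delta$ on $S$, and there can be only one. □

## 3. THE BREGMAN PROJECTION ALGORITHM

The hypotheses are those of [7].

**Condition 3.1.** The kernel $f:H_1\to\mathbb R$ is differentiable and $\sigma$-strongly convex, and $y_n\rightharpoonup y$ implies $\nabla f(y_n)\rightharpoonup\nabla f(y)$.

**Condition 3.2.** The set $\Gamma$ is nonempty, and the bounded linear operator $A$ is nonzero.

**Algorithm 3.1** ([7]). Given $x_1\in H_1$ and stepsizes $\lambda_n>0$, put $r_n=(I-P_Q)Ax_n$ and

$$x_{n+1}=\Pi_C^f(\nabla f)^{-1}\big(\nabla f(x_n)-\lambda_nA^*r_n\big),\qquad n\ge1.$$

**Theorem 3.1.** *Under Conditions 3.1 and 3.2, suppose that*

$$0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<\frac{2\sigma}{\|A\|^2}.$$

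*Then the iterates of Algorithm 3.1 converge weakly to a point of $\Gamma$.*

*Proof.* Since $\|A^*r_n\|\le\|A\|\|r_n\|$, there is an $\varepsilon>0$ such that, for all large $n$,

$$\lambda_n\ge\varepsilon\qquad\text{and}\qquad\frac{\lambda_n}{2\sigma}\|A^*r_n\|^2\le(1-\varepsilon)\|r_n\|^2. \tag{3.1}$$

We use nothing else about the stepsizes.

Let $p\in\Gamma$, and let $w_n=x_n-\frac{\lambda_n}{\sigma}A^*r_n$ be the Euclidean gradient step. Apply Lemma 2.1, expand the square, and use (2.1) and (3.1). For all large $n$ this gives

$$\begin{aligned}
D_f(p,x_n)-D_f(p,x_{n+1})&\ge\frac\sigma2\big(\|p-x_n\|^2-\|p-w_n\|^2\big)\\
&=\lambda_n\langle r_n,Ax_n-Ap\rangle-\frac{\lambda_n^2}{2\sigma}\|A^*r_n\|^2\\
&\ge\varepsilon\lambda_n\|r_n\|^2.
\end{aligned} \tag{3.2}$$

Hence the nonnegative sequence $\{D_f(p,x_n)\}$ converges, and $r_n\to0$.

If $x_{n_k}\rightharpoonup z$, then $P_QAx_{n_k}=Ax_{n_k}-r_{n_k}\rightharpoonup Az$. As $x_n\in C$ for $n\ge2$ and both sets are weakly closed, $z\in C$ and $Az\in Q$. Thus $\omega_w(x_n)\subseteq\Gamma$, and Lemma 2.2 applies with $S=\Gamma$. □

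**Remark 3.1.** The proof explains the constant $2\sigma/\|A\|^2$. A Bregman step with stepsize $\lambda_n$ inherits the progress of a Euclidean step with stepsize $\lambda_n/\sigma$, for which the classical bound is $2/\|A\|^2$.

## 4. SELF-ADAPTIVE STEPSIZE

To treat another stepsize rule, it is enough to check (3.1).

**Algorithm 4.1** ([7]). Fix $x_1\in C$, $\rho\in(0,2)$ and $\lambda_0\in(0,\infty]$. At step $n$, stop if $r_n=(I-P_Q)Ax_n$ vanishes. Otherwise perform the step of Algorithm 3.1 with

$$\lambda_n=\min\left\{\frac{\rho\sigma\|r_n\|^2}{\|A^*r_n\|^2},\ \lambda_{n-1}\right\}. \tag{4.1}$$

The value $\lambda_0$ is left unspecified in [7], so we allow any positive choice.

**Lemma 4.1.** *Under Condition 3.2, the stepsizes (4.1) are well defined and satisfy (3.1) at every step, with a common $\varepsilon>0$.*

*Proof.* For $p\in\Gamma$, (2.1) gives $\langle A^*r_n,x_n-p\rangle\ge\|r_n\|^2$. So $r_n\ne0$ implies $A^*r_n\ne0$. The quotient in (4.1) is at least $\rho\sigma/\|A\|^2$, and induction gives $\lambda_n\ge\min\{\lambda_0,\rho\sigma/\|A\|^2\}$. Also, $\lambda_n\|A^*r_n\|^2\le\rho\sigma\|r_n\|^2$. Hence (3.1) holds with $\varepsilon=\min\{\lambda_0,\ \rho\sigma/\|A\|^2,\ 1-\rho/2\}$. □

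**Theorem 4.1.** *Under Conditions 3.1 and 3.2, Algorithm 4.1 either stops at a point of $\Gamma$ or produces a sequence converging weakly to a point of $\Gamma$.*

*Proof.* All iterates lie in $C$, so $r_n=0$ implies $x_n\in\Gamma$. If the algorithm never stops, Lemma 4.1 supplies (3.1), and the proof of Theorem 3.1 applies unchanged. □

## 5. RELAXED BREGMAN PROJECTION ALGORITHMS

In this section, as in [7], $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and lower semicontinuous. Their subdifferentials are assumed to be nonempty everywhere and bounded on bounded sets.

**Algorithm 5.1** ([7]). Given $x_1\in H_1$ and stepsizes $\lambda_n>0$, choose $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, and form

$$C_n=\{u:c(x_n)+\langle\xi_n,u-x_n\rangle\le0\},\qquad Q_n=\{v:q(Ax_n)+\langle\eta_n,v-Ax_n\rangle\le0\}.$$

Put $r_n=(I-P_{Q_n})Ax_n$ and

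$$x_{n+1}=\Pi_{C_n}^f(\nabla f)^{-1}\big(\nabla f(x_n)-\lambda_nA^*r_n\big).$$

The sets $C_n$ and $Q_n$ are closed and convex. They contain $C$ and $Q$, respectively, by the definition of a subgradient.

**Theorem 5.1.** *In the setting of this section and under Conditions 3.1 and 3.2, the iterates of Algorithm 5.1 converge weakly to a point of $\Gamma$ whenever (3.1) holds for some $\varepsilon>0$ and all large $n$. In particular, they do so if $0<\liminf\lambda_n\le\limsup\lambda_n<2\sigma/\|A\|^2$.*

*Proof.* Every $p\in\Gamma$ satisfies $p\in C_n$ and $Ap\in Q_n$, so the computation (3.2) is valid with these sets. Keeping the term of (2.4) that was dropped there, we get, for all large $n$,

$$D_f(p,x_n)-D_f(p,x_{n+1})\ge\varepsilon\lambda_n\|r_n\|^2+\frac\sigma2\|x_{n+1}-w_n\|^2,$$

where again $w_n=x_n-\frac{\lambda_n}{\sigma}A^*r_n$. Thus $\{D_f(p,x_n)\}$ converges, $\{x_n\}$ is bounded, and both terms on the right tend to zero. By (3.1), $r_n\to0$ and $\|w_n-x_n\|^2\le\frac2\sigma\lambda_n\|r_n\|^2\to0$. Hence $x_{n+1}-x_n\to0$.

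The sequences $\{\xi_n\}$ and $\{\eta_n\}$ are bounded, so the inclusions $x_{n+1}\in C_n$ and $P_{Q_n}Ax_n\in Q_n$ give

$$c(x_n)\le\langle\xi_n,x_n-x_{n+1}\rangle\to0,\qquad q(Ax_n)\le\langle\eta_n,r_n\rangle\to0.$$

By weak lower semicontinuity, every $z\in\omega_w(x_n)$ satisfies $c(z)\le0$ and $q(Az)\le0$. Lemma 2.2 now applies with $S=\Gamma$. □

**Algorithm 5.2** ([7]). Fix $\rho\in(0,2)$, $\theta>0$ and $\lambda_0\in(0,\infty]$. Run Algorithm 5.1 with $\lambda_n$ given by (4.1) when $r_n=(I-P_{Q_n})Ax_n\ne0$, and with $\lambda_n=\theta$ when $r_n=0$.

**Theorem 5.2.** *In the setting of this section and under Conditions 3.1 and 3.2, Algorithm 5.2 is well defined, and its iterates converge weakly to a point of $\Gamma$.*

*Proof.* For $p\in\Gamma$ we have $Ap\in Q_n$, so $\langle A^*r_n,x_n-p\rangle\ge\|r_n\|^2$ by (2.1). Thus the quotient in (4.1) is defined whenever $r_n\neq0$. By induction, $\lambda_n\ge\min\{\lambda_0,\theta,\rho\sigma/\|A\|^2\}$. The inequality $\lambda_n\|A^*r_n\|^2\le\rho\sigma\|r_n\|^2$ holds whether or not $r_n$ vanishes. Since $\rho<2$, these bounds give (3.1), and Theorem 5.1 applies. □

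**Remark 5.1.** In [7] the parameter $\theta$ must be sufficiently small. Theorem 5.2 holds for every $\theta>0$.
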